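# Well-Founded Strings and Convergence of the String-Averaging Algorithm for a Countable Family of Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved convergence of the string-averaging algorithm with summable errors for a countable family of continuous, uniformly strongly quasi-nonexpansive operators in a normed space, when the operators have a common fixed point and one of them is compact. His theorem requires every operator to occur at bounded depth in strings of sufficient weight. Under the same assumptions on the operators we obtain the same conclusion for a larger class of controls, in which the depth may be unbounded. Among all deletion-closed rules for ignoring entries when the depth is computed, we determine exactly those for which his theorem remains true. For sweeps through growing finite sets of indices along a linear order, we determine exactly which orders guarantee convergence. Finally, we show that no Borel condition on the control is necessary and sufficient for convergence for all such families.

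**Keywords:** Common fixed point, inexact iterate, linear order, quasi-nonexpansive mapping, string-averaging.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 03E15.

## 1. Introduction

Many problems in optimization and image reconstruction ask for a point fixed by every member of a family of operators $P_i$. The basic case is the convex feasibility problem, where the $P_i$ are metric projections. One may apply the operators one after another, or average their values as in Cimmino's method. The string-averaging algorithm of Censor, Elfving and Herman [4] contains both procedures. Its dynamic form is
$$x_{k+1}=\sum_t w_k(t)\,P_{t_m}\cdots P_{t_1}(x_k),$$
where $w_k$ is a finitely supported probability on strings $t=(t_1,\dots,t_m)$.

For finitely many closed convex sets in $\mathbb R^n$ with a common point, it is enough that each set receives infinite total weight [1, 10]. For infinitely many sets this fails even in the plane [5, Example 4.1], [10, Section 2.1], because many short steps can carry the iterate far at almost no cost. Kong, Pajoohesh and Herman [10] restored convergence in $\mathbb R^n$ by conditions on the sets or on the weights. In Hilbert spaces there are convergence theorems for controls in which every operator recurs with bounded gaps [2, 5]. For projections onto subspaces, weak convergence survives finitely many exceptions to this requirement [8].

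Our starting point is the theorem of Zaslavski [11, Theorem 3.1], which holds in any normed space under assumptions (A1)–(A4) below. Let $\Omega(p,d)$ be the set of strings having $p$ among their first $d$ entries. He assumes that for every $s$ there are an integer $d_s$ and numbers $a_{k,s}\ge0$ such that
$$w_k(\Omega(p,d_s))\ge a_{k,s}\quad(p\le s,\ k\ge0),\qquad \sum_k a_{k,s}=\infty. \tag{1}$$

The depth bound $d_s$ excludes natural methods. Suppose that the operators are indexed by pairs and that iteration $k$ runs through $\{1,\dots,k\}^2$ lexicographically. Then $(2,1)$ occurs at depth $k+1$. Its distance from the nearest occurrence of $(1,1)$ also tends to infinity, so regrouping the strings does not help.

In this paper we replace (1) by a weaker condition and keep the full conclusion of [11, Theorem 3.1], including its uniformity. For example, fix any well-ordering $\prec$ of the indices in which the compact operator comes first. Then the entries $i\prec p$ need not be counted in the depth of $p$. For $\prec$-increasing strings, such as the lexicographic ones, the depth restriction disappears. Our condition gives exact answers for depth rules and for ordered sweeps. We do not claim that it is necessary for each individual control.

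## 2. Preliminaries

Let $X$ be a real normed space and $\mathbb N=\{1,2,\dots\}$. We write $B(x,r)$ for a closed ball and $\rho(x,D)$ for the distance from $x$ to $D$. A family $P_i:X\to X$, $i\in\mathbb N$, is called *standard* if $F=\bigcap_i\operatorname{Fix}(P_i)\ne\emptyset$ and the following hold.

**(A1)** $\|P_ix-z\|\le\|x-z\|$ for all $i\in\mathbb N$, $x\in X$ and $z\in \operatorname{Fix}(P_i)$.

**(A2)** Given $M,\gamma>0$, there is $\delta>0$ such that $\|P_ix-z\|\le\|x-z\|-\delta$ whenever $i\in\mathbb N$, $x,z\in B(0,M)$, $P_iz=z$ and $\|x-P_ix\|\ge\gamma$.

**(A3)** Every $P_i$ is continuous.

**(A4)** The set $\operatorname{cl}(P_1(X))\cap B(0,r)$ is compact for every $r>0$.

These are the assumptions of [11], with the compact operator numbered $1$. Metric projections onto closed convex subsets of a Hilbert space satisfy (A1)–(A3), and (A4) is automatic in finite dimensions.

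A *word* is a finite sequence of indices, and a *string* is a nonempty word. The length of $t$ is $|t|$. The number of its entries in a set $E$, counted with multiplicity, is $|t|_E$. A *control* is a sequence $w=\{w_k\}_{k\ge0}$ of finitely supported probabilities on strings.

We allow errors at every stage of the computation. A sequence $\{x_k\}$ is a *$\{\Delta_k\}$-orbit* of $w$ if, for each $k$ and each $t\in\operatorname{supp}w_k$, there are points $x_k=y_0^{k,t},y_1^{k,t},\dots,y^{k,t}_{|t|}=:y^{k,t}$ such that
$$\Big\|x_{k+1}-\sum_tw_k(t)y^{k,t}\Big\|+\sum_tw_k(t)\zeta_{k,t}\le\Delta_k,\qquad \zeta_{k,t}:=\sum_{j=1}^{|t|}\|y^{k,t}_j-P_{t_j}y^{k,t}_{j-1}\|. \tag{2}$$
The orbit is *exact* if all $\Delta_k=0$. By (A1), for $z\in F$,
$$\|y_j^{k,t}-z\|\le\|x_k-z\|+\zeta_{k,t},\qquad \|x_{k+1}-z\|\le\|x_k-z\|+\Delta_k. \tag{3}$$

A *test* is a pair $\tau=(J,Q)$ with $Q\subset J\subset\mathbb N$ and $Q$ finite and nonempty. One should think of $J$ as the set of operators that move a given point. Let $\Omega(\tau,d)$ be the set of strings that have an entry in $Q$, the first such entry being preceded by fewer than $d$ entries from $J$. Entries outside $J$ are not counted. Put $\tau_0=(\mathbb N,\{1\})$.

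To collect weight over several iterations, set
$$\lambda_\tau(t)=|t|_{J\setminus Q}+\min\{1,|t|_Q\},\qquad \lambda_\tau(w_k)=\sum_tw_k(t)\lambda_\tau(t),$$
$$H_{\tau,d}(i)=\Big\{k\ge i:\ \sum_{j=i}^{k-1}\lambda_\tau(w_j)\le d\Big\},\qquad H_{\tau,d}(E)=\bigcup_{i\in E}H_{\tau,d}(i).$$
Always $i\in H_{\tau,d}(i)$. Since $w_k(\Omega(\tau,d))\le\min\{1,\lambda_\tau(w_k)\}$, we have
$$\sum_{k\in H_{\tau,d}(i)}w_k(\Omega(\tau,d))\le d+1. \tag{4}$$
For a finite nonempty set $\mathcal T$ of tests define
$$\Gamma_n(w,\mathcal T,d)=\min\ \sum_{\tau\in\mathcal T}\ \sum_{k\in H_{\tau,d}(E_\tau),\ k<n}w_k(\Omega(\tau,d)),$$
where the minimum is over all partitions of $\{0,\dots,n-1\}$ into possibly empty sets $E_\tau$, $\tau\in\mathcal T$.

Two lower bounds suffice for our applications. Let $I_m$ be disjoint finite intervals of nonnegative integers with first elements $k_m$. Each $k_m<n$ lies in some $E_\tau$, so
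$$\Gamma_n(w,\mathcal T,d)\ge\sum_{m:\ I_m\subset[0,n)}\ \min_{\tau\in\mathcal T}\sum_{k\in I_m\cap H_{\tau,d}(k_m)}w_k(\Omega(\tau,d)). \tag{5}$$
In particular,
$$\Gamma_n(w,\mathcal T,d)\ge\sum_{k<n}\min_{\tau\in\mathcal T}w_k(\Omega(\tau,d)). \tag{6}$$

**Definition.** A class $\mathcal W$ of controls is *adequate* if, for each $s\in\mathbb N$, one can assign a test $(J,Q(J))$ to every $J\subset\mathbb N$ meeting $\{1,\dots,s\}$ so that the following holds. For every set $\mathcal T$ consisting of $\tau_0$ and finitely many assigned tests, there is $d\in\mathbb N$ with
$$\lim_{n\to\infty}\ \inf_{w\in\mathcal W}\Gamma_n(w,\mathcal T,d)=\infty. \tag{7}$$
The class is *weakly adequate* if (7) is required instead for the finite nonempty sets of assigned tests, without adding $\tau_0$. A single control is adequate if the class consisting of it is adequate.

Let $\tau=(J,Q)$ and $r>0$. We call $x\in X$ *$(\tau,r)$-exposed* if there is $a\in X$ such that
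$$P_ia=a\quad(i\notin J),\qquad \|P_iy-y\|\ge r\quad\big(i\in Q,\ y\in B(a,\|x-a\|+r)\big). \tag{8}$$

**Lemma 2.1.** *Let the family be standard and let $R,\epsilon>0$. There is $s\in\mathbb N$ with the following property. Suppose that a test $(J,Q(J))$ is assigned to each $J$ meeting $\{1,\dots,s\}$. Then there are $r>0$ and a finite nonempty set $\mathcal T'$ of assigned tests such that every $x\in B(0,R)$ with $\rho(x,F)\ge\epsilon$ is $(\tau,r)$-exposed for some $\tau\in\mathcal T'\cup\{\tau_0\}$. If $\dim X<\infty$, one can take $\tau\in\mathcal T'$.*

**Proof.** Let $K=B(0,R)$ if $\dim X<\infty$, and $K=\operatorname{cl}P_1(B(0,R+1))$ otherwise. By (A1) and (A4), $K$ is compact, and so is
$$K'=\{a\in K:\rho(a,F)\ge\epsilon/2\}.$$
The open sets $\{a:P_ia\ne a\}$ cover $K'$. Hence there is $s$ such that $J_a=\{i:P_ia\neq a\}$ meets $\{1,\dots,s\}$ for all $a\in K'$.

Let the tests be assigned. For $a\in K'$, use (A3) to choose $r_a>0$ with $\|P_iy-y\|\ge r_a$ for all $i\in Q(J_a)$ and $y\in B(a,3r_a)$. Cover $K'$ by finitely many balls $B(a,r_a)$. Let $\mathcal T'$ consist of the corresponding tests $(J_a,Q(J_a))$ and of $(\mathbb N,Q(\mathbb N))$. Let $r$ be the least of $1$, $\epsilon/4$ and the finitely many numbers $r_a/2$.

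Take $x\in B(0,R)$ with $\rho(x,F)\ge\epsilon$. If $\rho(x,K)\le2r$, a nearest point of $K$ lies in $K'$, hence in one of the chosen balls $B(a,r_a)$. Then $\|x-a\|+r\le3r_a$, and (8) holds for $(J_a,Q(J_a))$.

If $\rho(x,K)>2r$, then $X$ is infinite-dimensional. For $y\in B(x,r)$ we have $P_1y\in K$, so $\|P_1y-y\|>r$. Thus (8) holds for $\tau_0$ with $a=x$. □

The counterexamples use the following maps. Let $b$ be a unit vector in a real Hilbert space of dimension at least two. Let $\alpha,\eta$ be continuous functions on the unit sphere of $b^\perp$ with $0<\eta\le\alpha/4\le1/4$. Write $x=r(b\cos\theta+v\sin\theta)$, where $r\ge0$, $\theta\in[0,\pi]$ and $v\perp b$ is a unit vector. Put
$$g=\min\{\alpha(v),\theta,\pi-\theta\},\qquad c=\eta(v)\sin^2\theta+\max\{0,\theta-\pi/2\},$$
$$T(b,\alpha,\eta)x=re^{-c}\big(b\cos(\theta-g)+v\sin(\theta-g)\big).$$
For $\theta\le\pi/2$, this map turns $x$ towards $b$ through the angle $\min\{\alpha(v),\theta\}$ and multiplies its norm by at least $e^{-\eta(v)}$.

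**Lemma 2.2.** *The map $T=T(b,\alpha,\eta)$ satisfies (A1) and (A3), and its fixed point set is the ray $\mathbb R_+b$. A family of such maps satisfies (A2) provided that, for each $\kappa>0$, the values $\eta(v)$ at points with $\alpha(v)\ge\kappa$ have a positive lower bound common to the family.*

**Proof.** Continuity is clear off the line $\mathbb Rb$. At its nonzero points it follows from $\|Tx-e^{-c}x\|\le rg$, and at the origin from $\|Tx\|\le\|x\|$. Since $c>0$ for $\theta>0$, the fixed points form the ray $\mathbb R_+b$.

We claim that $\langle Tx,b\rangle\ge\langle x,b\rangle$. For $\theta\ge\pi/2$ we have $e^{-c}\cos(\theta-g)\ge e^{-c}\cos\theta\ge\cos\theta$. For $\theta<\pi/2$ we have $g\ge\alpha(v)\theta/2$, and
$$\log\frac{\cos(\theta-g)}{\cos\theta}=\int_{\theta-g}^\theta\tan u\,du\ge\frac{g\theta}2\ge\frac{\alpha(v)\theta^2}4\ge c.$$
The claim gives, for $z\in\mathbb R_+b$,
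$$\|x-z\|^2-\|Tx-z\|^2\ge r^2(1-e^{-2c}). \tag{9}$$
This proves (A1).

Now let $x,z\in B(0,M)$ and $\|x-Tx\|\ge\gamma$, and put $\kappa=\gamma/(2M)$. Then $r\ge\gamma/2$. Since $\|x-Tx\|\le r(g+c)$, either $c\ge\kappa$ or $g\ge\kappa$. In the second case $\alpha(v)\ge\kappa$ and $c\ge\eta(v)(2\kappa/\pi)^2$. So the right side of (9) has a positive lower bound common to the family. Dividing by $\|x-z\|+\|Tx-z\|\le4M$ gives (A2). □

We fix notation for two model spaces.

- In the Euclidean plane, $b_0,b_1$ are unit vectors at angle $1$, and $\Sigma$ is the sector between them.
- In $\ell^2$, the vectors $b,e_0,e_1,\dots$ form an orthonormal basis, and $\Pi(l,\varphi)$ is the orthogonal projection onto $(e_l\cos\varphi-b\sin\varphi)^\perp$. It fixes $e_j$ for $j\ne l$. In the plane of $b$ and $e_l$ it projects onto the line through $b\cos\varphi+e_l\sin\varphi$.

Turning a vector through an angle $\psi$ by $m$ successive projections, each through the angle $\psi/m<\pi/2$, multiplies its norm by
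$$\cos^m(\psi/m)=1-O(1/m). \tag{10}$$
For fixed $\psi$, the product of these factors over $m$ running through powers of two is positive.

Some of the ideas used below are old. The observation that operators fixing a cluster point cannot push the iterates away from it underlies the theory of finite families [1, 3, 6, 7]. For infinite families, related arguments appear in [10], under a condition on the sets, and in [8], where all but finitely many operators recur with bounded gaps. The device (10) comes from the counterexamples in [5, 10]. What we add is the treatment of arbitrary sets $J$ of operators moving a point, which leads to well-foundedness and to the exact criteria.

The paper has four main results. Theorem 3.1 is the convergence theorem. Theorem 4.1 characterizes the valid ways of relaxing the depth bound in (1). Theorem 5.1 classifies ordered sweeps, and Theorem 6.1 rules out a Borel criterion.

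## 3. The first result

**Theorem 3.1.** *Let $\{P_i\}$ be a standard family in $X$. Assume that the class $\mathcal W$ is adequate, or that it is weakly adequate and $\dim X<\infty$. Let $M,\epsilon>0$, and let $\Delta_k\ge0$ satisfy $\sum_k\Delta_k<\infty$.*

*Then there is $n\in\mathbb N$ such that, for every $w\in\mathcal W$ and every $\{\Delta_k\}$-orbit of $w$ with $x_0\in B(0,M)$, some $z\in F$ satisfies*
$$\|x_k-z\|\le\epsilon\quad\text{for all }k\ge n.$$
*Every such orbit converges to a point of $F$.*

**Proof.** Fix $z_*\in F$ and put
$$\Delta=\sum_k\Delta_k,\qquad R_0=M+\|z_*\|+\Delta,\qquad R=R_0+\|z_*\|+1.$$
By (3), all the orbits in question satisfy $\|x_k-z_*\|\le R_0$.

Apply Lemma 2.1 with $R$ and $\epsilon/2$, using the assignment that the hypothesis on $\mathcal W$ provides for the resulting $s$. We obtain a finite set $\mathcal T$ of tests, $r>0$ and $d\in\mathbb N$ for which (7) and the following property hold.

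(i) Each $x\in B(0,R)$ with $\rho(x,F)\ge\epsilon/2$ is $(\tau,r)$-exposed for some $\tau\in\mathcal T$.

Choose an integer $L\ge\max\{d,16R_0d/r\}$ and put $\gamma=\min\{1,r/(8L)\}$. Then
$$(\gamma+2R_0/L)\,d\le r/4. \tag{11}$$
Let $\delta$ be given by (A2) for $R$ and $\gamma$, and choose $n_1$ with $\sum_{k\ge n_1}\Delta_k<\epsilon/2$. None of these constants depends on the control or on the orbit.

Fix $w\in\mathcal W$ and an orbit. Call $t\in\operatorname{supp}w_k$ *quiet* at time $k$ if $\zeta_{k,t}\le\gamma$ and
$$\|P_{t_j}y_{j-1}^{k,t}-y_{j-1}^{k,t}\|<\gamma\qquad(1\le j\le|t|).$$
Let $\mu_k$ be the total weight of the strings that are not quiet at time $k$.

*Step 1: the weights $\mu_k$ are summable.* By (2), the strings with $\zeta_{k,t}>\gamma$ have weight at most $\Delta_k/\gamma$. For any other string, all the points $y_j^{k,t}$ lie in $B(0,R)$ by (3). If such a string is not quiet, (A1) and (A2) give
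$$\|y^{k,t}-z_*\|\le\|x_k-z_*\|+\zeta_{k,t}-\delta.$$
Using (3) for the remaining strings and averaging, we get
$$\delta(\mu_k-\Delta_k/\gamma)\le\|x_k-z_*\|-\|x_{k+1}-z_*\|+\Delta_k.$$
Put $c_k=2R_0\mu_k+\Delta_k$. Summation yields
$$\sum_k\mu_k\le C_1:=R_0/\delta+\Delta/\gamma,\qquad \sum_kc_k\le C_2:=2R_0C_1+\Delta. \tag{12}$$

*Step 2: a local estimate.* We prove the following property.

(ii) If $x_i$ is $(\tau,r)$-exposed, $k\in H_{\tau,d}(i)$ and $\sum_{j=i}^{k-1}c_j\le r/4$, then $w_k(\Omega(\tau,d))\le\mu_k$.

Let $\tau=(J,Q)$, and let $a$ be as in (8) for $x=x_i$. Consider any time $k$ at which
$$\|x_k-a\|\le\|x_i-a\|+r/2, \tag{13}$$
and let $t$ be quiet at that time. Operators with indices outside $J$ do not increase the distance to $a$, by (A1). The others move the current point by less than $\gamma$. Hence
$$\|y_j^{k,t}-a\|\le\|x_k-a\|+\gamma\,|(t_1,\dots,t_j)|_J+\zeta_{k,t}. \tag{14}$$

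Suppose that $t\in\Omega(\tau,L)$, and let $t_j$ be its first entry in $Q$. By (13) and (14),
$$\|y_{j-1}^{k,t}-a\|\le\|x_i-a\|+r/2+\gamma L\le\|x_i-a\|+r.$$
By (8), $P_{t_j}$ moves this point by at least $r>\gamma$, which is impossible for a quiet string. Therefore
$$w_k(\Omega(\tau,d))\le w_k(\Omega(\tau,L))\le\mu_k. \tag{15}$$

It also follows that a quiet string with $|t|_{J\setminus Q}<L$ has no entry in $Q$. For such a string, (14) gives
$$\|y^{k,t}-a\|\le\|x_k-a\|+\gamma\lambda_\tau(t)+\zeta_{k,t}.$$
All other strings have total weight at most $\mu_k+\lambda_\tau(w_k)/L$, and they satisfy $\|y^{k,t}-x_k\|\le2R_0+\zeta_{k,t}$ by (3). Thus (13) implies
$$\|x_{k+1}-a\|\le\|x_k-a\|+(\gamma+2R_0/L)\lambda_\tau(w_k)+c_k. \tag{16}$$

Now let $k$ be as in (ii). Induction using (11) and (16) shows that (13) holds at all times from $i$ to $k$. So (15) proves (ii).

*Step 3: a bound for $\Gamma_n$.* Suppose that $n>n_1$ and
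$$\rho(x_i,F)\ge\epsilon/2\qquad(n_1\le i<n). \tag{17}$$
Using (i), place each $i\in[n_1,n)$ in a set $E_\tau$ such that $x_i$ is $(\tau,r)$-exposed. Place the times $i<n_1$ arbitrarily.

The integers $\lfloor4r^{-1}\sum_{j<m}c_j\rfloor$ are nondecreasing in $m$. Call $m$ a *break* if the value at $m$ exceeds the value at $m-1$. By (12) there are at most $4C_2/r$ breaks.

Let $k\in H_{\tau,d}(i)$ with $i\in E_\tau$ and $i\ge n_1$. Either (ii) applies, or there is a break $m\in(i,k]$, and then $k\in H_{\tau,d}(m)$. We use (4) for the breaks and for the times $i<n_1$, and obtain
$$\Gamma_n(w,\mathcal T,d)\le\operatorname{Card}(\mathcal T)\big[C_1+(d+1)(n_1+4C_2/r)\big]. \tag{18}$$

The right side of (18) does not depend on $n$, $w$ or the orbit. By (7), there is $n>n_1$ for which (18) fails for every $w\in\mathcal W$. For this $n$, (17) fails for every orbit. Thus $\|x_i-z\|<\epsilon/2$ for some $i\in[n_1,n)$ and $z\in F$, and (3) gives $\|x_k-z\|<\epsilon$ for all $k\ge n$.

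As $\epsilon$ is arbitrary, each orbit is a Cauchy sequence and $\rho(x_k,F)\to0$. The set $F$ is closed and its closed bounded subsets are compact by (A4). Hence the orbit converges to a point of $F$. □

**Remark 3.2.** The class of controls satisfying (1), with given $d_s$ and $a_{k,s}$, is adequate. To see this, take $Q(J)=\{\min J\}$ and use (6). Thus Theorem 3.1 contains [11, Theorem 3.1]. It also contains [11, Theorem 5.1], since errors $\Delta_k$ at each stage of strings of length at most $\bar q$ give a $\{(\bar q+1)\Delta_k\}$-orbit.

The restart argument of [11, Theorems 4.1 and 6.1] extends those results as well.

**Corollary 3.3.** *Let the family and $\mathcal W$ be as in Theorem 3.1. Assume that $\mathcal W$ is closed under the shift $\{w_k\}\mapsto\{w_{k+1}\}$ and that $F\subset B(0,M-1)$. For each $\epsilon\in(0,1)$ there are $\delta>0$ and $n\in\mathbb N$ such that every orbit of a control in $\mathcal W$ with $x_0\in B(0,M)$ and $\Delta_k\equiv\delta$ satisfies $\rho(x_k,F)\le\epsilon$ for $k\ge n$.*

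**Proof.** Take $n$ from Theorem 3.1 for $M$, $\epsilon/2$ and the errors $2^{-k}$. Put $\delta=\min\{2^{-n},\epsilon/(2n)\}$. The first $n$ steps of the orbit, continued exactly, form a $\{2^{-k}\}$-orbit. Hence $\rho(x_n,F)\le\epsilon/2$ and $x_n\in B(0,M)$. By induction the same holds at every multiple of $n$. Between consecutive multiples, (3) shows that the distance to $F$ grows by at most $n\delta\le\epsilon/2$. □

## 4. The second result

A *depth rule* $\mathcal A$ assigns to each index $p$ a nonempty set $\mathcal A_p$ of words not containing $p$, closed under deletion of entries. These are the words that may precede $p$ without being counted. Let $\Omega_{\mathcal A}(p,d)$ be the set of strings $u\,p\,u'$ in which $u$ becomes a word of $\mathcal A_p$ after fewer than $d$ deletions. If $\mathcal A_p$ contains only the empty word, then $\Omega_{\mathcal A}(p,d)=\Omega(p,d)$.

We call $\mathcal A$ *valid in $X$* if Zaslavski's theorem holds in $X$ with $\Omega_{\mathcal A}$ in place of $\Omega$. Precisely, for every standard family, all $d_s\in\mathbb N$ and all $a_{k,s}\ge0$ with $\sum_ka_{k,s}=\infty$ for each $s$, the conclusion of Theorem 3.1 must hold for the class of controls satisfying
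$$w_k(\Omega_{\mathcal A}(p,d_s))\ge a_{k,s}\qquad(s\in\mathbb N,\ p\le s,\ k\ge0). \tag{19}$$

We call $\mathcal A$ *well founded* if every nonempty $J\subset\mathbb N$ contains an index $p$ such that
$$\sup_{u\in\mathcal A_p}|u|_{J\setminus Q}<\infty\quad\text{for some finite set }Q. \tag{20}$$

**Theorem 4.1.** *Let $\mathcal A$ be a depth rule.*

*(a) It is valid in all finite-dimensional normed spaces if and only if it is well founded.*

*(b) It is valid in all normed spaces if and only if it is well founded and the words in $\mathcal A_1$ have bounded length.*

**Proof.** *Sufficiency.* For each nonempty $J$ choose $p=p(J)$ and $Q$ as in (20). Let $c(J)$ be the supremum in (20), and put $Q(J)=(Q\cap J)\cup\{p\}$. Then
$$\Omega_{\mathcal A}(p(J),d)\subset\Omega\big((J,Q(J)),\,c(J)+d\big)\qquad(d\in\mathbb N).$$
If the words in $\mathcal A_1$ have length at most $c$, we also have $\Omega_{\mathcal A}(1,d)\subset\Omega(\tau_0,c+d)$.

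Given a finite set $\mathcal T$ of these tests, take $s$ at least as large as all the corresponding $p(J)$. For sufficiently large $d$, (6) and (19) give $\Gamma_n(w,\mathcal T,d)\ge\sum_{k<n}a_{k,s}$. So Theorem 3.1 applies.

*Necessity of well-foundedness.* Let $J$ be a nonempty set for which (20) fails for every $p\in J$. By deletion of entries, each $\mathcal A_p$ with $p\in J$ contains words of any length whose entries lie in $J$ and avoid any given finite set. We may therefore choose recursively, for $k\ge1$,

- an index $q_k$, and
- words $u_{p,k}\in\mathcal A_p$ of length $k$ with entries in $J$, for $p\in J$, $p\le k$,

so that no index occurs in two of these objects.

In the Euclidean plane put $P_i=T(b_1,1/k,1/(4k^3))$ for the entries $i$ of $u_{p,k}$, and $P_{q_k}=T(b_0,1/k,1/(4k^3))$. Let the other operators be the identity. By Lemma 2.2 the family is standard, and $F=\{0\}$.

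For $p\le k$ define a string $t^{p,k}$ as follows. If $\operatorname{Fix}(P_p)=\mathbb R_+b_1$, then $p\in J$, and $t^{p,k}$ consists of $u_{p,k}$, then $p$, then $k$ copies of $q_k$. Otherwise $t^{p,k}=(p)$. In both cases $t^{p,k}\in\Omega_{\mathcal A}(p,1)$. A string of the first kind turns the ray $\mathbb R_+b_0$ to $\mathbb R_+b_1$ and back, multiplying norms by at least $\exp(-1/(2k^2))$. A string of the second kind fixes $\mathbb R_+b_0$ pointwise.

Let $w_k$ be supported on these strings, with $w_k(t^{p,k})\ge2^{-p}$, and put $w_0=w_1$. Then (19) holds with $d_s=1$, $a_{k,s}=2^{-s}$ for $k\ge s$, and $a_{k,s}=0$ for $k<s$. The exact orbit of $b_0$ stays on $\mathbb R_+b_0$ and is bounded away from $0$. So $\mathcal A$ is not valid in the plane.

*Necessity of the bound on $\mathcal A_1$.* Suppose that the words of $\mathcal A_1$ have unbounded length. Delete either their even or their odd entries. We obtain words $u_k\in\mathcal A_1$ of length $m_k=2^{k+1}$, $k\ge0$, with entries in a set $U$ that consists of all even indices or of all odd indices greater than $1$.

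In $\ell^2$ let $P_1$ be the orthogonal projection onto $\mathbb Rb$. For $i\in U$ put
$$P_i=T(b,\alpha,\alpha^3/4),\qquad \alpha(v)=\sum_{l\ge0}2^{-l}\langle v,e_l\rangle^2.$$
Arrange the remaining indices, each exactly once, into words $u'_k$ of length $m_k$. Assign the operator $\Pi(k+1,j\pi/(2m_k))$ to the $j$-th entry of $u'_k$. This family is standard, and $F=\{0\}$.

Call $p$ available at time $k$ if $2\le p\le k$ and either $p\in U$ or $P_pe_k=e_k$. Each $p\ge2$ is available at all large times. Let $w_k$ give weight $2^{-p}$ to the string $p\,u_k\,1\,u_k'$ for each available $p$. Give the remaining weight, which is at least $1/2$, to $u_k\,1\,u'_k$. Then (19) holds with $d_s=1$, with $a_{k,s}=2^{-s}$ for all large $k$, and with $a_{k,s}=0$ otherwise.

Each of these strings turns $\mathbb R_+e_k$ to $\mathbb R_+b$, because $m_k\alpha(e_k)=2>\pi/2$, and then to $\mathbb R_+e_{k+1}$. It multiplies norms by at least $\exp(-4^{-k})\cos^{m_k}(\pi/(2m_k))$. By (10), the exact orbit of $e_0$ is bounded away from $0$. So $\mathcal A$ is not valid in $\ell^2$. □

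**Corollary 4.2.** *Let $\prec$ be a linear order on $\mathbb N$ with least element $1$, and let $\mathcal A_p$ consist of all words in the indices $i\prec p$. This rule is valid in all normed spaces if and only if $\prec$ is a well-ordering.*

**Proof.** The set $\mathcal A_1$ contains only the empty word. If $J$ has a least element $p$, then (20) holds for it. If $J$ is the range of a strictly decreasing sequence, then (20) fails for every $p\in J$. □

## 5. The third result

Let $\prec$ be a linear order on $\mathbb N$. An *exhaustion* is a sequence of nonempty finite sets $S_0\subset S_1\subset\cdots$ with union $\mathbb N$. The associated *sweep method* applies the operators indexed by $S_0$ in $\prec$-increasing order, then those indexed by $S_1$, and so on.

Let $\sigma(0),\sigma(1),\dots$ be the resulting sequence of indices. We identify $\sigma$ with the control for which $w_k$ is concentrated on the string $(\sigma(k))$. Its orbits are the sequences satisfying $\|x_{k+1}-P_{\sigma(k)}x_k\|\le\Delta_k$.

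We call $\prec$ *convergent* for a class of families if, for every exhaustion and every family in the class, all orbits with summable errors converge to points of $F$. As usual, $\omega$ is the order type of $\mathbb N$ and $\omega^*$ is its reverse. In a sum of order types the first summand precedes the second.

**Theorem 5.1.** *Let $\prec$ be a linear order on $\mathbb N$.*

*(a) Suppose that $1$ is the least element. Then $\prec$ is convergent for standard families in all normed spaces if and only if it contains no subset of type $\omega^*+\omega^*$ or $\omega^*+\omega$.*

*(b) It is convergent for standard families in all finite-dimensional normed spaces if and only if it contains no subset of type $\omega^*+\omega^*$. The same criterion holds for metric projections onto closed convex subsets of the Euclidean plane with a common point. If such a subset exists, then for every exhaustion some standard family in the plane has an exact orbit bounded away from $F$.*

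*(c) It is convergent for orthogonal projections onto affine subspaces with a common point, in all finite-dimensional Euclidean spaces, if and only if it contains no copy of the rationals.*

For example, lexicographic sweeps through $\mathbb N^m$ converge for every standard family whose compact operator comes first. Lexicographic sweeps through $\mathbb Z^2$ converge for every consistent linear system in finitely many unknowns, but can fail for convex sets in the plane.

**Proof.** *Sufficiency in (a) and (b).* Let $A$ be the set of indices whose predecessors are well ordered. It is a well-ordered initial segment. If $p\notin A$, there is a strictly decreasing sequence below $p$. In case (b), the set $\{i:i\succeq p\}$ must therefore be well ordered. In case (a) it contains no strictly increasing sequence either, so it is finite.

Fix $s$. Let $B=\{i:i\succeq p\}$, where $p$ is the $\prec$-least element of $\{1,\dots,s\}\setminus A$, and let $B=\emptyset$ if there is no such element. Then $\{1,\dots,s\}\subset A\cup B$. For $J$ meeting $\{1,\dots,s\}$, let $p(J)$ be the least element of $J\cap B$ if this set is nonempty, and the least element of $J\cap A$ otherwise. Put $Q(J)=\{p(J)\}$.

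Let $I_m$ be the interval of times during which sweep $m$ runs through $S_m\cap B$ and then sweep $m+1$ runs through $S_{m+1}\cap A$. These intervals are disjoint. For all large $m$, the first index from $J$ used in $I_m$ is $p(J)$. Hence the inner sum in (5) is at least $1$ for the test $(J,Q(J))$.

In case (a), the index $1$ occurs in $I_m$ after at most $\operatorname{Card}(B)$ other indices. So the same bound holds for $\tau_0$ with $d=\operatorname{Card}(B)+1$. By (5), $\sigma$ is adequate in case (a) and weakly adequate in case (b), and Theorem 3.1 applies.

*Sufficiency in (c).* After a translation the subspaces are linear. By (3), $\|x_k\|$ tends to a limit $r$, and therefore
$$\|x_k-P_{\sigma(k)}x_k\|^2=\|x_k\|^2-\|P_{\sigma(k)}x_k\|^2\to0.$$
For large $m$, let $y_m(p)$ be the iterate to which $P_p$ is applied in sweep $m$. Pass to a subsequence of sweeps along which $y_m(p)\to a_p$ for every $p$. Then $P_pa_p=a_p$ and $\|a_p\|=r$.

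Write $p\sim q$ if $a_i$ is constant on the closed order interval between $p$ and $q$. This is an equivalence relation whose classes are order intervals. Suppose that two classes $C\prec C'$ have no index between them. Let $a,a'$ be their values, and take $p\in C$ and $q\in C'$.

Between $y_m(p)$ and $y_m(q)$, the sweep first applies operators from $C$, reaching a point $\xi_m$, and then operators from $C'$. The total error in sweep $m$ tends to zero. The operators from $C$ fix $a$, so $\xi_m\to a$. The operators from $C'$ are self-adjoint and fix $a'$, so $\langle\xi_m-y_m(q),a'\rangle\to0$. Thus $\langle a,a'\rangle=r^2$, which gives $a=a'$ and $p\sim q$, a contradiction.

If there were more than one class, the classes would thus be densely ordered, and $\prec$ would contain a copy of the rationals. So all $a_p$ equal one point, which lies in $F$. It is a cluster point of the orbit, and by (3) it is the limit.

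In the remaining constructions $F=\{0\}$, and unspecified operators are the identity. When we prescribe which of the selected indices lie in $S_k$, each unselected index $i$ is included for $k\ge i-1$.

*Necessity in (b).* Select $i_1\succ i_2\succ\cdots$ and $j_1\succ j_2\succ\cdots$, with every $i_m$ preceding every $j_l$. Fix any exhaustion and put
$$P_{i_m}=T(b_1,1/m,\eta_m),\qquad P_{j_m}=T(b_0,1/m,\eta_m).$$
The exact orbit of $b_0$ stays in $\Sigma$, and its directions do not depend on the numbers $\eta_m$.

In every sufficiently late sweep, the operators indexed by $i_{4m},\dots,i_{m+1}$ are applied before $P_{i_m}$. Since $\sum_{l=m+1}^{4m}1/l\ge1$, they bring the iterate onto $\mathbb R_+b_1$, where $P_{i_m}$ does not move it. The same argument applies to $P_{j_m}$. So these two operators together move the iterate a finite number $N_m$ of times, and $N_m$ does not depend on the $\eta$'s.

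Choose $\eta_m=2^{-m}/(4m(N_m+1))$. The family is standard by Lemma 2.2, and
$$\|x_k\|\ge\exp\Big(-\sum_mN_m\eta_m\Big)>0.$$

For an example with projections, write $m=2^l+h$ with $0\le h<2^l$. Let $P_{i_m}$ project onto the subsector of $\Sigma$ of opening $h2^{-l}$ adjacent to $b_1$. Define $P_{j_m}$ in the same way with $b_0$. Include $i_m,j_m$ in $S_k$ exactly when $m<2^{k+1}$. In sweep $k$, the projections with $l=k$ turn $\mathbb R_+b_0$ to $\mathbb R_+b_1$ in $2^k$ equal steps and then back again. The other projections do not move the iterate. By (10), the orbit of $b_0$ is bounded away from $0$.

*Necessity in (a).* It remains to treat $\omega^*+\omega$. Select
$$\cdots\prec i_2\prec i_1\prec j_1\prec j_2\prec\cdots.$$
None of these indices is $1$. In $\ell^2$ let $P_1$ project onto $\mathbb Rb$. For $m=2^l+h$ with $l\ge1$ and $0\le h<2^l$, put
$$P_{i_m}=\Pi\Big(l,\frac\pi2\big(1-h2^{-l}\big)\Big),\qquad P_{j_m}=\Pi\Big(l,\frac\pi2\big(1-(h+1)2^{-l}\big)\Big).$$
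Include $i_m,j_m$ in $S_k$ exactly when $m<2^{k+2}$.

In sweep $k$, the operators $P_{i_m}$ with $l=k+1$ turn $\mathbb R_+b$ to $\mathbb R_+e_{k+1}$ in $2^{k+1}$ equal steps. The operators with smaller $l$ come next and fix $e_{k+1}$. Finally, the operators $P_{j_m}$ with $l=k+1$ turn the ray back to $\mathbb R_+b$. By (10), the orbit of $b$ is bounded away from $0$.

*Necessity in (c).* Select indices ordered like the dyadic rationals $q\in[0,1]$. Assign to $q$ the projection of the plane onto the line through the origin at angle $\pi q$. Include it in $S_k$ exactly when $2^{k+2}q$ is an integer. Sweep $k$ multiplies $(1,0)$ by $-\cos^{m}(\pi/m)$, where $m=2^{k+2}$. By (10), this orbit is bounded away from $0$. □

## 6. The fourth result

The definition of adequacy quantifies over all subsets of $\mathbb N$, whereas (1) can be checked by countably many series tests. We now show that no condition of the latter kind can replace it.

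Give the set of index sequences $\sigma$ the product topology. Let $\mathcal G$ be the set of $\sigma$ such that $\rho(x_k,F)\to0$ for every exact orbit of every standard family in the Euclidean plane. Recall that Borel sets are analytic, and that continuous preimages of analytic sets are analytic. We use the classical theorem of Lusin and Sierpiński: in the compact space of linear orders on $\mathbb N$, the set of well-orderings is not analytic [9, Theorem 27.12 and Section 32.B].

**Theorem 6.1.** *Every analytic subset of $\mathcal G$ omits an adequate sequence $\sigma$, namely a sweep along some well-ordering with $S_k=\{1,\dots,k+1\}$.*

*Consequently, no Borel condition on $\sigma$ is necessary and sufficient for convergence to a point of $F$ for all standard families. This holds in the Euclidean plane, in the class of finite-dimensional normed spaces and in the class of all normed spaces, with or without summable errors.*

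**Proof.** Given a linear order $L$ on $\mathbb N$, define $\prec_L$ as follows. The index $1$ comes first. Next come the indices $2n$, ordered as the numbers $n$ are ordered by $L$. Last come the indices $2n+1$, $n\ge1$, ordered in the same way.

Let $\sigma_L$ be the sweep along $\prec_L$ with $S_k=\{1,\dots,k+1\}$. Each term of $\sigma_L$ depends on finitely many comparisons in $L$, so the map $L\mapsto\sigma_L$ is continuous.

If $L$ is a well-ordering, so is $\prec_L$, and $\sigma_L$ is adequate by the proof of Theorem 5.1(a). If $L$ is not a well-ordering, then $\prec_L$ contains $\omega^*+\omega^*$. The last assertion of Theorem 5.1(b) then gives $\sigma_L\notin\mathcal G$.

Let $\mathcal S\subset\mathcal G$ be analytic. Then $\{L:\sigma_L\in\mathcal S\}$ is an analytic set of well-orderings. By the Lusin–Sierpiński theorem it omits some well-ordering $L$, and $\sigma_L$ is the required sequence.

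In each of the settings listed, the set of sequences that guarantee convergence is contained in $\mathcal G$. By Theorem 3.1 it contains every adequate sequence. Hence it is not analytic, and in particular not Borel. □
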